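\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\title{The minimax regret of bandits with kernel losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax regret of the adversarial kernel bandit problem of Pacchiano, Chatterji and Bartlett, for $n$ rounds and any number $N\ge n^3$ of actions. Under polynomial eigendecay $\mu_j\le Cj^{-\beta}$ with $\beta>1$, and against their rank-one adversary, it is
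\[
\min\Big\{n^{\frac{\beta}{2\beta-1}}(\log N)^{\frac{\beta-1}{2\beta-1}},\ n^{\frac{\beta+1}{2\beta}}\Big\}.
\]
For polynomially many actions this improves both the original exponent $\beta/(2\beta-2)$ and the exponent $(\beta+1)/(2\beta)$ obtained in 2026. The upper bound comes from an exponential weights algorithm that uses an $m$-dimensional projection of the kernel with error $\epsilon$. Its regret is $O(\sqrt{mn\log N}+\epsilon n)$, so the error is not amplified by the dimension. We also find the minimax regret against the whole unit ball of the Hilbert space, and under exponential eigendecay. The upper bounds allow adaptive adversaries. The lower bounds use oblivious adversaries and exact feedback.
\end{abstract}

\section{Introduction}
In an adversarial bandit problem a player repeatedly picks an action, an adversary picks a loss function, and the player sees only the loss of the action it picked. Its performance is measured by the regret against the best fixed action. Pacchiano, Chatterji and Bartlett \cite{PCB} studied this problem for losses $a\mapsto\K(a,y_t)$, where $\K$ is a known kernel and the adversary selects the point $y_t$. Such losses need not be convex, but they are linear in a feature space, typically of infinite dimension.

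Their algorithm projects the features to $m$ dimensions, which changes the kernel by at most $\epsilon$, and runs exponential weights on the $N$ actions. With the best step size, their main bound \cite[Theorem 10]{PCB} is of order
\begin{equation}\label{eq:old}
\sqrt{mn\log N}+n\sqrt{m\epsilon}.
\end{equation}
When the eigenvalues decay like $j^{-\beta}$ this gives $\tilde O(n^{\beta/(2\beta-2)})$, which is sublinear only for $\beta>2$. They asked whether the bias can be controlled more sharply, and what the lower bounds are. We answer both questions.

\subsection{Related Work}
The conference version \cite{CPB} of \cite{PCB} has the same upper bound.\footnote{One online conference listing prints its exponent as $\beta/(2\beta-1)$. The exponent in the arXiv and proceedings versions is $\beta/(2(\beta-1))$.} It adds lower bounds of $\Omega(n^{(\beta+1)/(2\beta)})$ for polynomial decay and $\Omega(\sqrt n)$ for exponential decay, from an infinite-dimensional linear construction. Takemori and Sato \cite{TS} allowed any loss of bounded Hilbert norm, by a reduction to misspecified linear bandits.

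The best upper bounds we know of are those of Zhang, Qiu, Scarlett and Jamieson \cite{ZQSJ} and of Iwazaki \cite{Iwa}. Both combine exponential weights with a ridge estimator and an optimistic correction; Neu, Olkhovskaya and Vakili \cite{NOV} used a related correction in a contextual model. Against the unit ball they obtain regret $O(\sqrt{n\,d_*\log N})$, where $d_*$ is an effective dimension or an information gain. Under polynomial decay this is $\tilde O(n^{(\beta+1)/(2\beta)})$, and no better bound is given for rank-one adversaries. Iwazaki also proves nearly matching lower bounds for the unit balls of the Mat\'ern and squared exponential kernels.

Our algorithm follows the template of these papers and of \cite{DHK,BCK}. Its exploration distribution is a regularized optimal design \cite{KW,CJK}, and bonuses that yield high probability bounds appear in \cite{BDH,ZL}. What we change is the ridge penalty, which acts only on the directions that \cite{PCB} discards. An unstructured error $\epsilon$ in an $m$-dimensional linear model is in general amplified by $\sqrt m$ \cite{LSW}. Maran and Szepesv\'ari reduce such amplification in regression, by weighted ridge penalties on an enlarged feature set \cite{MS1}, and in stochastic kernel bandits \cite{MS2}.

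Our lower bounds borrow several devices: products of small games \cite{DHK}, noise shared by all actions \cite{Sh15}, Gold sequences \cite{Gold}, the balance between information and regret for quadratic losses \cite{Sh13}, and hard instances that are refined in stages \cite{LWZ}. The additional difficulty is that a rank-one adversary must produce all of its noise from the player's own finite action set.

\subsubsection*{Contributions}
Our main theorem replaces the term $n\sqrt{m\epsilon}$ in \eqref{eq:old} by $n\epsilon$, and holds with high probability against adaptive adversaries. In the model of \cite{PCB} with polynomially many actions, the exponents of $n$ compare as follows.
\begin{center}
\begin{tabular}{lccc}
 & general $\beta$ & $\beta=2$ & $\beta=3$\\ \hline
\cite{PCB,CPB} & $\beta/(2\beta-2)$ & $1$ & $3/4$\\
\cite{ZQSJ,Iwa} & $(\beta+1)/(2\beta)$ & $3/4$ & $2/3$\\
This paper (optimal) & $\beta/(2\beta-1)$ & $2/3$ & $3/5$
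\end{tabular}
\end{center}
We prove lower bounds that match in both $n$ and $N$, with no logarithmic gap. They show that the lower bound exponent of \cite{CPB} is the exact answer once $\log N\ge n^{1/(2\beta)}$. For the unit ball, we show that the known exponent is optimal for small $\log N$ and find the exact dependence on $N$, including the point where it stops growing. For exponential decay, the bound of \cite{PCB} turns out to be optimal when $3\log n\le\log N\le\log^2n$.

\subsubsection*{Organization of the Paper}
Section~\ref{sec:upper} presents the algorithm and its regret bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:app} treats kernels whose eigenfunctions are not bounded. The proofs are in the appendix.

\subsection{Notation, main definitions and setting}
The action set $\A\subset\mathbb R^d$ is finite or compact. The kernel $\K(x,y)=\ip{\Phi(x)}{\Phi(y)}$ is continuous, has features in a Hilbert space $\mathcal H$, and is normalized so that $\K(a,a)\le1$. The adversary's set $\W$ is a subset of the unit ball of $\mathcal H$. The player knows $\K$, $\W$ and $n$. We single out two adversaries:
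\begin{itemize}
\item the \emph{rank-one} adversary of \cite{PCB}, with $\W=\{\Phi(y):y\in\A\}$;
\item the \emph{unit ball} adversary of \cite{TS,ZQSJ,Iwa}, with $\W=\{w:\|w\|\le1\}$.
\end{itemize}
In round $t$ the adversary picks $w_t\in\W$, possibly depending on $a_1,\dots,a_{t-1}$. The player draws $a_t\in\A$ and observes exactly $\ell_t(a_t)$, where $\ell_t(a)=\ip{\Phi(a)}{w_t}\in[-1,1]$.

\begin{definition}[Regret]
The regret is $R_n=\sum_{t=1}^n\ell_t(a_t)-\min_{a\in\A}\sum_{t=1}^n\ell_t(a)$.
\end{definition}

\begin{definition}[Eigendecay]\label{def:decay}
Suppose that $\K(x,y)=\sum_j\mu_j\phi_j(x)\phi_j(y)$ on $\A\times\A$, where $\mu_1\ge\mu_2\ge\dots>0$ is a finite or infinite sequence, the $\phi_j$ are orthonormal for a probability measure with support $\A$, and $|\phi_j|\le\B$. The decay is \emph{polynomial} if $\mu_j\le Cj^{-\beta}$ with $\beta>1$, and \emph{exponential} if $\mu_j\le Ce^{-\beta j}$ with $\beta>0$.
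\end{definition}

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $(C,\beta,\B)$. Logarithms are natural. For a distribution $p$ on a finite action set we write $\Sigma_p=\sum_ap(a)\Phi(a)\Phi(a)^\top$ and $\ip pf=\sum_ap(a)f(a)$.

\section{Bandit Feedback Setting}\label{sec:upper}
\subsection{The finite dimensional kernel and its residual}
Let $S\subset\mathcal H$ be a finite dimensional subspace, and let $P$ and $P^\perp$ be the orthogonal projections onto $S$ and $S^\perp$.

\begin{definition}[Residual]
The residual of $S$ is $\epsilon(S)=\sup_{a\in\A}\|P^\perp\Phi(a)\|\cdot\sup_{w\in\W}\|P^\perp w\|$.
\end{definition}

Always $\epsilon(S)\le1$. For the rank-one adversary, Cauchy--Schwarz gives
\[
\epsilon(S)=\sup_{x,y\in\A}\big|\K(x,y)-\ip{P\Phi(x)}{P\Phi(y)}\big|.
\]
Thus $\epsilon(S)$ is exactly the approximation error in \eqref{eq:old}. One may take $S$ from the Mercer expansion, or from kernel PCA as in \cite{PCB}.

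\subsection{Bandit Algorithm and Regret Bound}
Let $\A$ be finite and $\dim S\le m$. Put
\[
r=\max_{a\in\A}\|P^\perp\Phi(a)\|,\qquad V_p=\Sigma_p+\frac{r^2}{m}P^\perp .
\]
We regard these operators as acting on the finite dimensional space $E=E_1\oplus E_2$, where $E_1$ is spanned by the vectors $P\Phi(a)$ and $E_2$ by the vectors $P^\perp\Phi(a)$. The penalty is just strong enough that $E_2$ adds at most $m$ to the effective dimension. Since $S$ is not penalized, the bias depends on $w_t$ only through $P^\perp w_t$, which is small for a rank-one adversary.

\begin{algorithm}[h]
\caption{Exponential Weights with a Penalized Residual}\label{alg}
\KwIn{Finite set $\A$, subspace $S$, dimension bound $m$, step size $\eta$.}
Set $\gamma=4\eta m$ and $b=\eta+\epsilon(S)/(2m)$. Let $\nu$ maximize $\det V_\nu$, and let $q_1$ be uniform\;
\For{$t=1,\dots,n$}{
Draw $a_t\sim p_t=(1-\gamma)q_t+\gamma\nu$ and observe $\ell_t(a_t)$\;
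Set $\hat\ell_t(a)=\Phi(a)^\top V_{p_t}^{-1}\Phi(a_t)\,\ell_t(a_t)$ and $\sigma_t(a)=\Phi(a)^\top V_{p_t}^{-1}\Phi(a)$\;
Set $\tilde\ell_t=\hat\ell_t-b\sigma_t$ and $q_{t+1}(a)\propto q_t(a)\exp(-\eta\tilde\ell_t(a))$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $|\A|=N$, let $\W$ be any subset of the unit ball, and let $m\ge\max\{1,\dim S\}$. For $\delta\in(0,1)$ put $L=\log((N+1)/\delta)$, and suppose that $4mL\le n$. Then Algorithm~\ref{alg} with $\eta=\frac14\sqrt{L/(mn)}$ satisfies, with probability at least $1-\delta$,
\[
R_n\le25\sqrt{mnL}+7\,\epsilon(S)\,n .
\]
With the choice $\delta=1/e$, the same bound holds for $\E R_n$.
\end{theorem}

If $4mL>n$ the right side exceeds $2n$, so every strategy satisfies the bound. To state the consequences for the two decay profiles, define the rate $\Psi(n,N)$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.9}
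\begin{tabular}{lll}
Decay & Adversary & $\Psi(n,N)$\\ \hline
polynomial & rank-one & $\min\big\{n^{\frac{\beta}{2\beta-1}}(\log N)^{\frac{\beta-1}{2\beta-1}},\ n^{\frac{\beta+1}{2\beta}}\big\}$\\
polynomial & unit ball & $\min\big\{n^{\frac{\beta+1}{2\beta}}(\log N)^{\frac{\beta-1}{2\beta}},\ n^{\frac{\beta+3}{2\beta+2}}\big\}$\\
exponential & either & $\sqrt{n\log n\cdot\min\{\log N,\ \log^2n\}}$
\end{tabular}
\end{center}

\begin{corollary}\label{cor:rates}
Let $n\ge2$, $2\le N\le\infty$ and $|\A|\le N$. For every kernel as in Definition~\ref{def:decay}, some strategy has $\E R_n\lesssim\Psi(n,N)$.
\end{corollary}

\begin{remark}
The second term of each minimum is obtained by running Algorithm~\ref{alg} on a finite subset of $\A$. No Lipschitz condition is needed, and the ambient dimension $d$ does not enter.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
None of the three rates can be improved by more than a constant factor.

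\begin{theorem}\label{thm:lower}
Fix a row of the table, an admissible $\beta$, and constants $C>0$ and $\B\ge2$. There is $n_0$ such that the following holds for all $n\ge n_0$ and $n^3\le N\le\infty$. There is a kernel on a finite set of at most $N$ actions, satisfying Definition~\ref{def:decay} under the uniform measure, for which every strategy has
\[
\E R_n\gtrsim\Psi(n,N)
\]
against some fixed sequence $w_1,\dots,w_n\in\W$.
\end{theorem}

With Corollary~\ref{cor:rates}, this shows that the minimax regret of the hardest kernel in each class is $\Theta(\Psi(n,N))$, for oblivious and adaptive adversaries alike.

The rank-one case needs care. The usual way to hide a small signal is to add noise through an extra feature. Here the noise takes finitely many values, and every value of that feature is also available to the player. By choosing one that rescales the noise, the player may be able to read the signal from a single exact observation. For polynomial decay we prevent this with a kernel proportional to $\exp(h(s+s'+\ip c{c'}))$, in which noise and signal lie on the same lattice whatever the player does. This kernel has high rank, but its eigenvalues still decay at the required rate. For exponential decay we use a kernel of low rank and make the revealing actions expensive.

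\section{Application: Kernels without Bounded Eigenfunctions}\label{sec:app}
Theorem~\ref{thm:main} makes no spectral assumption. We can therefore express it through the effective dimension used in \cite{ZQSJ}, namely $d_*(\lambda)=\max_p\tr\big(\Sigma_p(\Sigma_p+\lambda I)^{-1}\big)$.

\begin{corollary}\label{cor:deff}
For every kernel on $N$ actions and every $\lambda>0$, some strategy has, against the rank-one adversary,
\[
\E R_n\le25\sqrt{(1+2d_*(\lambda))\,n\log(e(N+1))}+14\,n\lambda d_*(\lambda).
\]
\end{corollary}

The corresponding bias term in \cite[Theorem 1]{ZQSJ} is of order $n\sqrt{\lambda d_*(\lambda)}$, so the bias per round is squared. Their eigendecay assumption is that $\mu_j\le Cj^{-\beta}$ under every distribution on $\A$. It gives $d_*(\lambda)\le\sum_j\min\{1,Cj^{-\beta}/\lambda\}\lesssim\lambda^{-1/\beta}$. For $2\le N\le e^n$, the choice $\lambda=(\log N/n)^{\beta/(2\beta-1)}$ then gives regret $O(n^{\beta/(2\beta-1)}(\log N)^{(\beta-1)/(2\beta-1)})$ under that assumption too.

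\section{Conclusions}
Penalizing the residual features, instead of discarding them, gives the minimax regret under both eigendecay conditions. Three questions remain. Our lower bounds require $N\ge n^3$, and with few actions exact feedback may help the player more. They concern the hardest kernel of each class, and a particular kernel can be easier. Finally, the algorithm keeps one weight per action, so it is not efficient when the action set, or the subset replacing it, is exponentially large.

\appendix
\section*{Appendix}
\subsection*{Organization of the Appendix and Roadmap of the Proof}
Appendix~\ref{app:upper} proves Theorem~\ref{thm:main} and its two corollaries. Appendix~\ref{app:noise} constructs the integer noise used in the lower bounds. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:poly} for polynomial decay and in Appendix~\ref{app:exp} for exponential decay. In both cases we draw the whole sequence $(w_t)$ at random before play begins, so averaging yields a fixed sequence. We describe action sets by convenient labels, which can be identified with distinct points of $\mathbb R^d$.

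\section{Bandits Exponential Weights Regret Bound}\label{app:upper}
Projecting $w_t$ onto $E$ changes no loss and does not increase $\|P^\perp w_t\|$, so we assume $w_t\in E$. Write $\epsilon=\epsilon(S)$ and $\lambda=r^2/m$. Let $\E_t$ denote expectation given the past and $w_t$. The condition $4mL\le n$ gives $\eta\le1/(8m)$, hence $\gamma\le1/2$, $q_t\le2p_t$ and $b\le1$.

If $p$ has full support, as every $p_t$ does, then $V_p$ is positive definite on $E$. Indeed, $x^\top V_px=0$ forces $x\in E_1$ and $x\perp P\Phi(a)$ for all $a$, so $x=0$.

\subsection{Proof of Theorem~\ref{thm:main}}
The proof has four steps and uses Lemmas~\ref{lem:est} and~\ref{lem:conc}, which follow it.

\textbf{Step 1: exponential weights.} By Lemma~\ref{lem:est}(b), $\eta|\tilde\ell_t|\le1$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\log\ip{q_t}{e^{-\eta\tilde\ell_t}}\le-\eta\ip{q_t}{\tilde\ell_t}+\eta^2\ip{q_t}{\tilde\ell_t^2}.
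\]
The left sides sum to $\log\big(N^{-1}\sum_a\exp(-\eta\sum_t\tilde\ell_t(a))\big)$. Hence, for every $a$,
\begin{equation}\label{eq:ew}
\sum_t\ell_t(a_t)\le\sum_t\tilde\ell_t(a)+\frac{\log N}\eta+\sum_tX_t,\qquad
X_t:=\ell_t(a_t)-\ip{q_t}{\tilde\ell_t}+\eta\ip{q_t}{\tilde\ell_t^2}.
\end{equation}

\textbf{Step 2: the comparator.} By Lemma~\ref{lem:est}(c,d) and $\sqrt x\le(1+x)/2$,
\[
\E_t\hat\ell_t(a)+\eta\,\E_t\hat\ell_t(a)^2\le\ell_t(a)+\epsilon/2+b\sigma_t(a).
\]
Apply Lemma~\ref{lem:conc} to $\hat\ell_t(a)$. For each $a$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:comp}
\sum_t\tilde\ell_t(a)\le\sum_t\ell_t(a)+\epsilon n/2+L/\eta .
\end{equation}

\textbf{Step 3: the player.} We have $\eta\tilde\ell_t^2\le2\eta\hat\ell_t^2+2\eta b^2\sigma_t^2\le2\eta\hat\ell_t^2+b\sigma_t$. Lemma~\ref{lem:est}(a,c) and $q_t\le2p_t$ give $\ip{q_t}{\sigma_t}\le4m$ and $\ip{q_t}{\hat\ell_t^2}\le2\sigma_t(a_t)$. Therefore
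\[
X_t\le Y_t+8bm,\qquad Y_t:=\ell_t(a_t)+4\eta\sigma_t(a_t)-\ip{q_t}{\hat\ell_t}.
\]
The first two terms of $Y_t$ total at most $3$ in absolute value. So $|Y_t|\le3+1/(2\eta)\le1/\eta$, and $\E_tY_t^2\le18+2\ip{q_t}{\sigma_t}\le26m$. By Lemma~\ref{lem:est}(a,d) and Jensen's inequality,
\[
\E_tY_t\le\ip{p_t-q_t}{\ell_t}+8\eta m+\epsilon\sqrt{\ip{q_t}{\sigma_t}/m}\le2\gamma+8\eta m+2\epsilon=16\eta m+2\epsilon .
\]
Since $8bm=8\eta m+4\epsilon$, Lemma~\ref{lem:conc} shows that with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:player}
\sum_tX_t\le50\eta mn+6\epsilon n+L/\eta .
\end{equation}

\textbf{Step 4: conclusion.} Combine \eqref{eq:ew}--\eqref{eq:player} with a union bound over $N+1$ events. With probability at least $1-\delta$,
\[
R_n\le50\eta mn+7\epsilon n+\frac3\eta\log\frac{N+1}\delta .
\]
Substituting $\eta$ proves the first claim. For a fixed $\eta\le1/(8m)$ the last display holds for every $\delta\in(0,1)$. Integrating the tail gives $\E R_n\le50\eta mn+7\epsilon n+3\eta^{-1}\log(e(N+1))$, which proves the second claim. \qed

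\subsubsection{Technical Results used in the Proof of Theorem~\ref{thm:main}}
\begin{lemma}\label{lem:est}
For all $t$ and $a$:
\begin{enumerate}
\item[(a)] $\ip{p_t}{\sigma_t}\le2m$;
\item[(b)] $\sigma_t(a)\le1/(2\eta)$ and $|\hat\ell_t(a)|\le1/(2\eta)$;
\item[(c)] $\E_t\hat\ell_t(a)^2\le\sigma_t(a)$ and $\ip{p_t}{\hat\ell_t^2}\le\sigma_t(a_t)$;
\item[(d)] $|\E_t\hat\ell_t(a)-\ell_t(a)|\le\epsilon\sqrt{\sigma_t(a)/m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We show that $\tr(V_p^{-1}\Sigma_p)\le2m$ whenever $V_p$ is invertible. If $r=0$, the trace is $\dim E_1\le m$. Otherwise write $\Sigma_p$ in blocks along $E_1\oplus E_2$, and let $T=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. Then $0\preceq T\preceq\Sigma_{22}$, so $\tr T\le r^2$. The lower right block of $V_p^{-1}$ is $(T+\lambda I)^{-1}$. Thus
\[
\tr(V_p^{-1}\Sigma_p)=\dim E-\lambda\tr\big((T+\lambda I)^{-1}\big)=\dim E_1+\tr\big(T(T+\lambda I)^{-1}\big)\le m+r^2/\lambda=2m .
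\]
(b) The derivative of $\log\det V_p$ at $\nu$, towards the point mass at $a$, is nonpositive. This says that $\Phi(a)^\top V_\nu^{-1}\Phi(a)\le\tr(V_\nu^{-1}\Sigma_\nu)\le2m$. As $V_{p_t}\succeq\gamma V_\nu$, we get $\sigma_t(a)\le2m/\gamma=1/(2\eta)$. Also $|\hat\ell_t(a)|\le\sqrt{\sigma_t(a)\sigma_t(a_t)}$.

(c) Write $V=V_{p_t}$. Both bounds follow from $|\ell_t|\le1$ and $V^{-1}\Sigma_{p_t}V^{-1}\preceq V^{-1}$.

(d) We have $\E_t\hat\ell_t(a)=\Phi(a)^\top V^{-1}\Sigma_{p_t}w_t=\ell_t(a)-\lambda\ip{P^\perp V^{-1}\Phi(a)}{P^\perp w_t}$. Since $\lambda P^\perp\preceq V$, we have $\lambda\|P^\perp V^{-1}\Phi(a)\|^2\le\sigma_t(a)$. Also $\lambda\|P^\perp w_t\|^2\le\epsilon^2/m$. Now use Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:conc}
If $U_t\le1/\eta$ is determined by the end of round $t$, then with probability at least $1-e^{-L}$,
\[
\sum_tU_t\le\sum_t(\E_tU_t+\eta\,\E_tU_t^2)+L/\eta .
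\]
\end{lemma}
\begin{proof}
We have $\E_te^{\eta U_t}\le\exp(\eta\E_tU_t+\eta^2\E_tU_t^2)$. So $\exp\big(\eta\sum_t(U_t-\E_tU_t-\eta\E_tU_t^2)\big)$ has mean at most one, and Markov's inequality applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
Use the features $\Phi(x)=(\sqrt{\mu_j}\phi_j(x))_j$, and let $S$ be spanned by the first $m$ coordinates. Put $\tau_m=\B^2\sum_{j>m}\mu_j$. Then $\epsilon(S)\le\tau_m$ for the rank-one adversary, and $\epsilon(S)\le\sqrt{\tau_m}$ for the unit ball. These bounds persist if the player is restricted to a subset of $\A$ while $\W$ is unchanged.

Let $D(a,a')=\sup_{y\in\A}|\K(a,y)-\K(a',y)|$. Replacing $a$ by $a'$ changes a rank-one loss by at most $D(a,a')$, and a unit ball loss by at most $\|\Phi(a)-\Phi(a')\|\le\sqrt{2D(a,a')}$. Moreover
\begin{equation}\label{eq:D}
D(a,a')\le\B\sum_{j\le m}\mu_j|\phi_j(a)-\phi_j(a')|+2\tau_m .
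\end{equation}

\textbf{Case 1: polynomial decay.} Set $\alpha=\beta$ for the rank-one adversary and $\alpha=(\beta+1)/2$ for the unit ball. Then $\alpha>1$ and $\epsilon(S)\lesssim m^{1-\alpha}$. Define
\begin{equation}\label{eq:par}
\Lambda=\min\{\log N,\ n^{1/(2\alpha)}\},\qquad m_0=(n/\Lambda)^{1/(2\alpha-1)} .
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:rate}
m_0\ge n^{1/(2\alpha)}\ge\Lambda,\qquad\Psi(n,N)=nm_0^{1-\alpha}=\sqrt{nm_0\Lambda}.
\end{equation}
Take $m=\lceil m_0\rceil$. If $\Lambda=\log N$, apply Theorem~\ref{thm:main} to $\A$.

Otherwise $\Lambda=m_0$. For each $j\le m$, cut the range $[-\B,\B]$ of $\phi_j$ into $\lceil(m/j)^\beta\rceil$ equal intervals. This partitions $\A$ into cells. Let $\A'$ contain one action from each nonempty cell. Then
\[
\log|\A'|\le m\log2+\beta\log(m^m/m!)\le(1+\beta)m\lesssim\Lambda .
\]
By \eqref{eq:D}, two actions in one cell have $D(a,a')\le2C\B^2m^{1-\beta}+2\tau_m\lesssim m^{1-\beta}$. So restricting the comparator to $\A'$ costs $\lesssim nm^{1-\alpha}$. Apply Theorem~\ref{thm:main} to $\A'$.

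\textbf{Case 2: exponential decay.} Take $m=\lceil(2/\beta)\log n\rceil$, so that $\tau_m\lesssim n^{-2}$ and $\epsilon(S)\lesssim1/n$. If $\log N\le\log^2n$, apply Theorem~\ref{thm:main} to $\A$. Otherwise form $\A'$ as above, with $n^2$ intervals for each $j\le m$. Then $\log|\A'|\lesssim\log^2n$, and $D\lesssim n^{-2}$ within a cell. Apply Theorem~\ref{thm:main} to $\A'$. \qed

\subsection{Proof of Corollary~\ref{cor:deff}}
Here $\lambda$ is the parameter in the corollary. Work in the span of the features, and let $p$ maximize $\det(\Sigma_p+\lambda I)$. As in Lemma~\ref{lem:est}(b), $\Phi(a)^\top(\Sigma_p+\lambda I)^{-1}\Phi(a)\le d_*(\lambda)$ for all $a$. Let $S$ be spanned by the eigenvectors of $\Sigma_p$ with eigenvalue at least $\lambda$. Each contributes at least $1/2$ to $\tr(\Sigma_p(\Sigma_p+\lambda I)^{-1})$, so $\dim S\le2d_*(\lambda)$. Also $(\Sigma_p+\lambda I)^{-1}\succeq P^\perp/(2\lambda)$, so $\epsilon(S)=\max_a\|P^\perp\Phi(a)\|^2\le2\lambda d_*(\lambda)$. Apply Theorem~\ref{thm:main} with $m=1+2d_*(\lambda)$; its proof does not need $m$ to be an integer. \qed

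\section{Bounded Integer Noise}\label{app:noise}
For an integer $M\ge1$ and $z\in\mathbb Z$, let
\[
g(z)=\max\{M-|z|,0\},\qquad W=\sum_zg(z)^2=\frac{M(2M^2+1)}3\ge\frac{2M^3}3,\qquad\pi(z)=\frac{g(z)^2}W .
\]
The distribution $\pi$ is symmetric and supported on $|z|<M$. For $u\in\mathbb Z$ write $\pi_u(z)=\pi(z-u)$. Distinct shifts have infinite relative entropy, so we compare them with a wider distribution.

\begin{lemma}\label{lem:noise}
\begin{enumerate}
\item[(a)] For $1\le q\le M$ there is a distribution $\rho$ such that, for all integers $|u|\le q$,
\[
\KL(\pi_u\|\rho)\le18\,q\,(1+|u|/\sqrt q)^3/M^2 .
\]
\item[(b)] For all $u\in\mathbb Z$ and $|\mu|\le1$,
\[
\KL\big(\tfrac{1+\mu}2\pi_u+\tfrac{1-\mu}2\pi_{-u}\,\big\|\,\tfrac12\pi_u+\tfrac12\pi_{-u}\big)\le24\mu^2u^2/M^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\tilde\rho(z)=(g(z)+\sqrt q)^2/W$ on $|z|<2M$, a set that contains the support of $\pi_u$. Let $\rho$ be its normalization. Put $v=1+|u|/\sqrt q$ and $x_z=g(z-u)/(g(z)+\sqrt q)$. As $g$ is $1$-Lipschitz, $x_z\le v$ and $\tilde\rho(z)(x_z-1)^2\le qv^2/W$. Apply $\log x\le x-1$, first to the normalizing constant and then to $x_z$:
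\[
\KL(\pi_u\|\rho)\le\sum_z\tilde\rho(z)\big(2x_z^2\log x_z-x_z^2+1\big)\le\sum_z\tilde\rho(z)(2x_z+1)(x_z-1)^2\le4M\cdot3v\cdot\frac{qv^2}W\le\frac{18qv^3}{M^2}.
\]
(b) The two supports contain fewer than $4M$ points in total. Bounding relative entropy by the $\chi^2$ divergence gives at most
\[
\frac{\mu^2}2\sum_z\frac{(\pi_u(z)-\pi_{-u}(z))^2}{\pi_u(z)+\pi_{-u}(z)}\le\mu^2\sum_z\Big(\sqrt{\pi_u(z)}-\sqrt{\pi_{-u}(z)}\Big)^2\le\mu^2\cdot4M\cdot\frac{4u^2}W\le\frac{24\mu^2u^2}{M^2}.\qedhere
\]
\end{proof}

\section{Lower Bound under Polynomial Eigendecay}\label{app:poly}
\subsection{A game on a code}
Let $q\ge256$ be a power of two, and let $\Tr:\mathbb F_q\to\mathbb F_2$ be the field trace. The Gold code
\[
\C_q=\big\{\pm\big((-1)^{\Tr(ux^3+vx)}\big)_{x\in\mathbb F_q}:u,v\in\mathbb F_q\big\}\subset\{\pm1\}^q
\]
is a group under coordinatewise multiplication. We recall its classical correlation bound.

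\begin{lemma}\label{lem:gold}
The code $\C_q$ consists of $q^2$ antipodal pairs, and $|\ip c{c'}|\le2\sqrt q$ whenever $c'\ne\pm c$.
\end{lemma}
\begin{proof}
Since $2\sqrt q<q$, it suffices to show that $G=\sum_x(-1)^{\Tr(ux^3+vx)}$ satisfies $G^2\le4q$ for $(u,v)\ne(0,0)$. If $u=0$ then $G=0$. Otherwise, using $\Tr(y)=\Tr(y^2)$,
\[
G^2=\sum_z(-1)^{\Tr(uz^3+vz)}\sum_x(-1)^{\Tr(x^2(uz+u^2z^4))}.
\]
The inner sum vanishes unless $uz+u^2z^4=0$, which holds for at most four $z$.
\end{proof}

\begin{lemma}\label{lem:game}
Let $m=kq$ and $\C=\C_q^k\subset\{\pm1\}^m$. Suppose that $M\ge q$ and $M^2\ge5040\,nq/\log q$. Draw $\theta$ uniformly from $\C$ and $Z_1,\dots,Z_n$ from $\pi$, all independently. A player who picks $c_t\in\C$ and then observes $Z_t-\ip{c_t}\theta$ has
\[
\E\sum_{t=1}^n\big(m-\ip{c_t}\theta\big)\ge mn/4 .
\]
\end{lemma}
\begin{proof}
The sum splits over the $k$ blocks. Fix one block, and condition on the other blocks of $\theta$ and on the player's random seed. The contribution of the other blocks to each observation is then known. So it suffices to treat $k=1$ and a deterministic player.

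Call round $t$ a \emph{hit} if $c_t=\pm\theta$. Let $F$ be the event that there are more than $n'=nq^{-3/2}$ hits. Take $\rho$ from Lemma~\ref{lem:noise}(a), and define two laws for $\theta$ and the observations.
\begin{itemize}
\item Under $\mathbb P'$ the game is played as stated until the number of hits exceeds $n'$. In that round and all later ones, the observation is drawn from $\rho$. This does not change the probability of $F$.
\item Under $\mathbb Q$ all observations are drawn from $\rho$, independently of the uniform $\theta$.
\end{itemize}
At most $q^{3/2}$ of the $q^2$ pairs can be played more than $n'$ times, so $\mathbb Q(F)\le q^{-1/2}$. By the chain rule and Lemmas~\ref{lem:noise}(a) and~\ref{lem:gold},
\[
\KL(\mathbb P'\|\mathbb Q)\le\frac{18q}{M^2}\big(3^3n+(2\sqrt q)^3n'\big)=\frac{630\,nq}{M^2}\le\frac{\log q}8 .
\]
Data processing gives $\mathbb P'(F)\cdot\frac12\log q\le\KL(\mathbb P'\|\mathbb Q)+\log2\le\frac14\log q$, since $q\ge2^8$. Hence $F$ has probability at most $1/2$. The sum in the lemma is nonnegative, and outside $F$ it is at least $(n-n')(q-2\sqrt q)\ge nq/2$.
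\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} for polynomial decay}
\textbf{Step 1: parameters.} Take $\alpha$, $\Lambda$ and $m_0$ as in \eqref{eq:par}. Let $m$ be the power of two in $(m_0/2,m_0]$, and let $M=\lceil500m_0^\alpha\rceil$. We have $n^{1/(2\alpha)}\le m_0\le n^{1/(2\alpha-1)}$ and $\alpha>1$. So for large $n$,
\[
m\ge256,\qquad2m^2\le n^2\le N^{2/3},\qquad2M+1\le n\le N^{1/3}.
\]
Let $q$ be the least power of two in $[256,m]$ with $(2q^2)^{m/q}\le N^{2/3}$. It exists because $q=m$ qualifies. Put $\C=\C_q^{m/q}$, so that $(2M+1)|\C|\le N$.

We claim that $q/\log q\le47m_0/\Lambda$. For $q=256$ this follows from $m_0\ge\Lambda$. For larger $q$, the failure of $q/2$ gives $(4m/q)\log q>\frac23\log N\ge\frac23\Lambda$, which is stronger. As $nm_0/\Lambda=m_0^{2\alpha}$ and $5040\cdot47<500^2$, Lemma~\ref{lem:game} applies. By \eqref{eq:rate},
\begin{equation}\label{eq:target}
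mn/M\gtrsim nm_0^{1-\alpha}=\Psi(n,N).
\end{equation}
Set $\kappa=\min\{1,C\}e^{-\beta-3/2}$.

\textbf{Step 2: the kernel for the rank-one adversary.} Here $\alpha=\beta$. Let $h=1/(2M)$ and
\[
\A=\{-M,\dots,M\}\times\C,\qquad\K\big((s,c),(s',c')\big)=\kappa\exp\big(h(s+s'+\ip c{c'})\big).
\]
Since $m\le M$, the exponent lies in $[-3/2,3/2]$, and so $\K\le1$. With $c_I=\prod_{i\in I}c_i$,
\[
e^{h\ip c{c'}}=\prod_{i=1}^m(\cosh h+c_ic_i'\sinh h)=(\cosh h)^m\sum_{I\subset\{1,\dots,m\}}(\tanh h)^{|I|}c_Ic_I' .
\]
In particular $\K$ is positive semidefinite. Each map $c\mapsto c_I$ is a character of the group $\C$, and distinct characters are orthonormal under the uniform measure. Let $\varsigma^2\in[1,e]$ be the average of $e^{2hs}$ over $s$. The eigenfunctions with positive eigenvalue are then $e^{hs}\chi(c)/\varsigma$, where $\chi$ runs over these characters. They are bounded by $e^{1/2}<2$. Their eigenvalues are
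\[
\mu_\chi=\kappa\varsigma^2(\cosh h)^m\sum_{I:\ c_I=\chi\text{ on }\C}(\tanh h)^{|I|}.
\]
We have $\varsigma^2(\cosh h)^m\le e^{3/2}$ and $\tanh h\le h\le m^{-\beta}$. Sort the eigenvalues. Since $x\mapsto x^{1/\beta}$ is subadditive,
\[
j\mu_j^{1/\beta}\le\sum_\chi\mu_\chi^{1/\beta}\le(\kappa e^{3/2})^{1/\beta}(1+1/m)^m\le e\,(\kappa e^{3/2})^{1/\beta}\le C^{1/\beta}.
\]
Thus $\mu_j\le Cj^{-\beta}$.

\textbf{Step 3: the rank-one adversary.} Draw $\theta$ and $(Z_t)$ as in Lemma~\ref{lem:game}, and play $y_t=(Z_t,-\theta)\in\A$. The action $(s_t,c_t)$ has loss $\kappa\exp(h(s_t+Z_t-\ip{c_t}\theta))$. The player knows $s_t$, so observing this loss is equivalent to observing $Z_t-\ip{c_t}\theta$. By the mean value theorem, the loss exceeds that of the fixed action $(-M,\theta)$ by at least $\kappa e^{-3/2}h\,(m-\ip{c_t}\theta)$. Lemma~\ref{lem:game} gives $\E R_n\ge\kappa e^{-3/2}mn/(8M)$, and \eqref{eq:target} concludes this case.

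\textbf{Step 4: the unit ball.} Here $2\alpha=\beta+1$. Let $\A=\C$ and $\Phi(c)=\sqrt\kappa\,(1,m^{-\beta/2}c)$. Then $\K\le2\kappa\le1$, and the eigenfunctions are characters. As in Step 2, $j\mu_j^{1/\beta}\le\kappa^{1/\beta}(1+m\cdot m^{-1})\le C^{1/\beta}$. The adversary plays
\[
w_t=\frac1{\sqrt2\,M}\big(Z_t,\,-m^{\beta/2}\theta\big),\qquad\|w_t\|^2\le\frac{M^2+m^{2\alpha}}{2M^2}\le1 .
\]
The loss of $c$ is $\sqrt{\kappa/2}\,(Z_t-\ip c\theta)/M$. Comparing with the action $\theta$, Lemma~\ref{lem:game} and \eqref{eq:target} finish the proof. \qed

\section{Lower Bound under Exponential Eigendecay}\label{app:exp}
It suffices to treat the rank-one adversary, whose actions lie in the unit ball. We use $m$ coordinates and $k$ phases. In each phase the player must learn one more digit of every coordinate of a hidden action.

\textbf{Step 1: parameters.} Let $c_0=\min\{1,1/\beta\}/100$ and $\Lambda=\min\{\log N,\log^2n\}$. Set
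\[
m=\lfloor c_0\log n\rfloor,\quad k=\Big\lceil\frac{c_0\Lambda}{\log n}\Big\rceil,\quad U=16^k,\quad M=\lceil n^{1/5}\rceil,\quad\Delta=\frac M{40}\sqrt{\frac kn}.
\]
Then $U^2\le256\,n^{0.06}$, $e^{2\beta m}\le n^{0.02}$ and $mk\le2c_0\log N$. So for large $n$ we have $m\ge1$ and
\begin{equation}\label{eq:small}
20mU^2\le M,\qquad U^2e^{2\beta m}\le M,\qquad\Delta mM\le1,\qquad(4M+2)(2U+1)^{2m}\le ne^{8mk}\le N .
\end{equation}

\textbf{Step 2: the kernel.} Actions are triples $(s,x,f)\in\mathbb Z\times\mathbb Z^m\times\mathbb Z^m$. Let $\A=\A_1\cup\A_2$, where
\begin{align*}
\A_1&=\{s=5M,\ \ |x_i|\le4^k\text{ and }|f_i|=U-x_i^2\text{ for all }i\},\\
\A_2&=\{6M\le s\le10M,\ \ |x_i|\le U\text{ and }|f_i|\le U\text{ for all }i\}.
\end{align*}
By \eqref{eq:small}, $|\A|\le N$. With $\kappa=\min\{1,C\}e^{-\beta}/5$, define
\[
\K\big((s,x,f),(s',x',f')\big)=\frac\kappa{5M}\Big(\frac{ss'}{5M}+\ip x{x'}+\ip f{f'}\Big)\le5\kappa\le1 .
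\]
The set $\A$ is invariant under changing the sign of any one $x_i$ or $f_i$. So the $2m+1$ coordinate functions are orthogonal under the uniform measure, and after normalization they are the eigenfunctions.

The normalized $s$ is bounded by $10M/(5M)=2$. Every other coordinate is bounded by $U$ and has mean square at least $U^2/3$ on $\A_2$, which contains more than $3/4$ of the actions. So these eigenfunctions are also bounded by $2$. One eigenvalue is at most $4\kappa\le Ce^{-\beta}$. The other $2m$ are at most $\kappa U^2/M\le Ce^{-\beta(2m+1)}$. Hence Definition~\ref{def:decay} holds.

From now on we measure losses in units of $\kappa/(5M)$. Against any $y\in\A_2$, the loss of an action in $\A_2$ exceeds that of an action in $\A_1$ by at least $6M/5-4mU^2\ge M$.

\textbf{Step 3: the adversary.} Split the rounds into $k$ consecutive phases of lengths $n_j\le2n/k$. Draw independent uniform signs $\theta_{j,i}$ for $j\le k$ and $i\le m$. Put
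\[
d_j=4^{k-j},\qquad\omega_{j,i}=\sum_{l<j}\theta_{l,i}d_l,\qquad\text{so that }|\omega_{j,i}|\le4^k/3 .
\]
In round $t$ of phase $j$, draw the following independently given $\theta$: noise $Z_t\sim\pi$, signs $\xi_{t,i}$ with mean $-2\Delta\theta_{j,i}/d_j$, and bits $\zeta_{t,i}\in\{0,1\}$ with mean $\Delta/d_j^2$. Play $y_t=(s',x',f')$, where
\[
s'=8M+Z_t+\sum_i\big(\zeta_{t,i}(U+\omega_{j,i}^2)-\xi_{t,i}\omega_{j,i}\big),\qquad x_i'=\xi_{t,i}-2\omega_{j,i}\zeta_{t,i},\qquad f_i'=\zeta_{t,i}.
\]
The sum has absolute value at most $3mU\le M$, so $y_t\in\A_2$. The loss of $(5M,x,f)\in\A_1$ is
\begin{equation}\label{eq:loss}
8M+Z_t+\sum_i\Big(\xi_{t,i}(x_i-\omega_{j,i})+\zeta_{t,i}\big(f_i+U-2\omega_{j,i}x_i+\omega_{j,i}^2\big)\Big).
\end{equation}
The coefficient of $\zeta_{t,i}$ is at least $(x_i-\omega_{j,i})^2$, with equality when $f_i=x_i^2-U$. Write $v_i=(x_i-\omega_{j,i})/d_j$. Given $\theta$, the mean of \eqref{eq:loss} is therefore at least $8M+\Delta\sum_i(v_i^2-2\theta_{j,i}v_i)$, with equality if every $f_i=x_i^2-U$.

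We compare with the action in $\A_1$ that has $x_i=\omega_{k+1,i}$ and $f_i=x_i^2-U$. In every phase it satisfies $|v_i-\theta_{j,i}|\le1/3$, so its mean loss is at most $8M-\frac89\Delta m$.

Fix a phase $j$; sums over $t$ now range over this phase. Let $v_{t,i}$ be the value of $v_i$ at $a_t$ if $a_t\in\A_1$, and zero otherwise. Let $T$ be the expected number of rounds of the phase with $a_t\in\A_2$. Since $\Delta m\le M/2$, the expected regret in the phase, against our comparator, is at least
\begin{equation}\label{eq:phase}
\frac89\Delta mn_j+\frac{MT}2+\Delta\sum_i\E\sum_t\big(v_{t,i}^2-2\theta_{j,i}v_{t,i}\big).
\end{equation}

\textbf{Step 4: information.} Fix $i$ and put $\Gamma=\E\sum_tv_{t,i}^2$. Let $\mathcal F_t$ be generated by the player's seed, all signs $\theta_{l,i'}$ other than $\theta_{j,i}$, and the feedback up to round $t$. Then $v_{t,i}$ is $\mathcal F_{t-1}$-measurable, and $\theta_{j,i}$ is independent of this information at the start of the phase.

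If $a_t\in\A_1$, then by \eqref{eq:loss} the feedback depends on $\theta_{j,i}$ only through $Z_t+d_jv_{t,i}\xi_{t,i}$. Mutual information is at most the mean relative entropy to any fixed law. So by Lemma~\ref{lem:noise}(b), given $\mathcal F_{t-1}$ the round carries at most $96\Delta^2v_{t,i}^2/M^2$ information about $\theta_{j,i}$. If $a_t\in\A_2$, the feedback depends on $\theta_{j,i}$ only through $\xi_{t,i}$, whose relative entropy to a uniform sign is at most $4\Delta^2$. By the chain rule, the information $I$ about $\theta_{j,i}$ at the end of the phase satisfies
\[
I\le96\Delta^2\Gamma/M^2+4\Delta^2T .
\]
Let $\hat\theta_t=\E[\theta_{j,i}\mid\mathcal F_{t-1}]$. Pinsker's inequality gives $\E\hat\theta_t^2\le2I$. Using $2\hat\theta v\le v^2/2+2\hat\theta^2$ and $n_j\Delta^2\le M^2/800$,
\[
\E\sum_t\big(v_{t,i}^2-2\theta_{j,i}v_{t,i}\big)\ge\frac\Gamma2-4n_jI\ge\Big(\frac12-\frac{384}{800}\Big)\Gamma-\frac{M^2T}{50}\ge-\frac{M^2T}{50}.
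\]
As $\Delta mM\le1$, the quantity \eqref{eq:phase} is at least $\frac89\Delta mn_j$. Summing over the phases and restoring the units,
\[
\E R_n\ge\frac\kappa{5M}\cdot\frac89\Delta mn=\frac\kappa{225}\,m\sqrt{kn}\gtrsim\sqrt{n\Lambda\log n}=\Psi(n,N).
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
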